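# The Limit of the Viscosity Gradient Projection Method for Pseudo-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial viscosity gradient projection method for a function $f$ that is pseudo-convex on a Hilbert space and has an $L$-Lipschitz gradient. The step sizes converge to some $\lambda\in(0,2/L)$, and no weak continuity is assumed. If the contraction $g$ maps the feasible set into itself and its constant satisfies $\kappa\sqrt{1+\lambda^2L^2}<1$, the iterates converge strongly. In general the limit is not the fixed point of $P_S\circ g$, where $S$ is the solution set. It is the fixed point of $Q_\lambda\circ g$, where $Q_\lambda u$ minimizes $\frac12\|s-u\|^2+\lambda\langle\nabla f(s),u-s\rangle$ over $s\in S$. For a constant $g$ with an arbitrary value, strong convergence holds if $S$ is polyhedral, and otherwise outside a thin exceptional set of values. Examples with nonconstant convergent step sizes show that the bound on $\kappa$ cannot be enlarged and that exceptional values occur.

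**Keywords:** variational inequality; pseudo-convexity; gradient projection; viscosity method; strong convergence

## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. We write $P_C$ for the metric projection and $N_C$ for the normal cone.

**Problem 1.** Given a differentiable function $f:H\to\mathbb R$ with gradient $A=\nabla f$, find a point of
$$S:=\operatorname{argmin}_C f .$$

We use the following terms.

- (i) $f$ is *pseudo-convex* if $f(y)<f(x)$ implies $\langle Ax,y-x\rangle<0$ for all $x,y\in H$. Equivalently, $A$ is pseudo-monotone [2].
- (ii) $g:H\to H$ is a *$\kappa$-contraction* if it is $\kappa$-Lipschitz and $\kappa\in[0,1)$.

For a pseudo-convex $f$, the set $S$ is the solution set $VI(C,A)$ of the variational inequality. The sublevel sets are convex, so $f$ is weakly lower semicontinuous and
$$f(y)\le f(x)\ \Longrightarrow\ \langle Ax,y-x\rangle\le0. \tag{1}$$

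The viscosity method of Moudafi [3] extends Halpern's iteration [4] and selects the solution $\hat x=P_Sg(\hat x)$. For gradient projection with a convex objective, see Xu [5]. Maingé [6] obtained the same selection for quasi-nonexpansive mappings. Gradient methods for quasi-convex functions, without a viscosity term, were studied in [7,8].

Liu, Qin and Yao [1] aim to cover pseudo-convex optimization by their Algorithm 2. With $T_k=P_C(I-\lambda_kA)$, it reads
$$w_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad z_k=T_k^2w_k,\qquad x_{k+1}=(1-\delta_k)z_k+\delta_kg(z_k). \tag{2}$$
Their Theorem 2 asserts convergence to $\hat x=P_Sg(\hat x)$. The proof uses the extragradient estimate of [9], but (2), as printed, takes two gradient projection steps rather than one extragradient step. That estimate fails for (2): a rotation $A$ by $\pi/2$ on $C=\mathbb R^2$ gives $\|z_k\|=(1+\lambda_k^2)\|w_k\|$. A rotation is not a gradient, however, and the experiments in [1] concern convex quadratics. So it remains to ask: *does (2) converge on pseudo-convex problems, and which solution does it select?*

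We show that the answer is governed by the behavior of $A$ on $S$. For convex $f$, the gradient is constant on $S$ [10]. For quasi-convex $f$, it either vanishes on $S$ or has a constant direction there [11]. We prove that in the latter case $1/\|A\|$ is affine on $S$. Its slope adds a drift along $S$ of the same order as the viscosity term, and this drift changes the limit. To our knowledge, neither strong convergence of this method for pseudo-convex functions nor the resulting selection rule has been established before.

Two tools are borrowed. Displacing the comparison point in (1) is familiar from normalized gradient descent [12]. Limits of time-shifted iterates, and the use of critical values in Theorem 3, come from the ODE method of stochastic approximation [13].

The next lemma needs no convexity of $f$.

**Lemma 1.** *Let $A$ be $L$-Lipschitz and let $I\subset(0,2/L)$ be compact. There are $c,K,\mu>0$ with the following property. If $\nu\in I$, $v,q\in C$, $y=v+e$ and $v^+=P_C(y-\nu Ay)$, then, with $V_q(x)=\frac12\|x-q\|^2+\mu f(x)$,*
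$$f(v^+)\le f(v)-c\|v^+-v\|^2+K\|e\|^2, \tag{3}$$
$$V_q(v^+)\le V_q(v)+\langle v-q,\ e-\nu Ay\rangle+K\|e\|^2. \tag{4}$$

**Proof.** Put $\Delta=v^+-v$. The projection inequality and the Lipschitz condition give
$$\langle\Delta,v^+-q\rangle\le\langle e-\nu Ay,v^+-q\rangle,\qquad |f(v^+)-f(v)-\langle Ay,\Delta\rangle|\le\tfrac L2\|\Delta\|^2+L\|e\|\|\Delta\|. \tag{5}$$
Taking $q=v$ yields
$$f(v^+)-f(v)\le-(\nu^{-1}-L/2)\|\Delta\|^2+(\nu^{-1}+L)\|e\|\|\Delta\|,$$
and Young's inequality gives (3). Hence $\Theta:=f(v)-f(v^+)+K\|e\|^2\ge c\|\Delta\|^2$. By (5), for suitable $K_1$ and $\mu$,
$$\langle e-\nu Ay,\Delta\rangle\le\nu\Theta+K_1(\|\Delta\|^2+\|e\|^2)\le\mu\Theta+K_1\|e\|^2 .$$
Finally,
$$\tfrac12\|v^+-q\|^2-\tfrac12\|v-q\|^2\le\langle\Delta,v^+-q\rangle\le\langle e-\nu Ay,v-q\rangle+\langle e-\nu Ay,\Delta\rangle .$$
This gives (4) after enlarging $K$. □

Section 2 contains the convergence theorems. Section 3 tests their hypotheses on examples, and Section 4 concludes.

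## 2. Algorithm and Convergence

The following hypotheses are in force throughout.

- $f$ is pseudo-convex on $H$, $A=\nabla f$ is $L$-Lipschitz, and $S\ne\emptyset$. We fix $p\in S$ and normalize $f(p)=0$.
- $g$ is a $\kappa$-contraction.
- $\lambda_k\in(0,2/L)$ and $\lambda_k\to\lambda\in(0,2/L)$.
- $\delta_k\in(0,1]$, $\delta_k\to0$, $\sum\delta_k=\infty$, and $\|\alpha_k(x_k-x_{k-1})\|/\delta_k\to0$.

> **Algorithm 1.** Fix an integer $m\ge1$ and $x_0,x_1\in H$. For $k\ge1$, compute
> $$w_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad z_k=T_k^mw_k,\qquad x_{k+1}=(1-\delta_k)z_k+\delta_kg(z_k).$$

The choice $m=2$ is (2). The choice $m=1$, $\alpha_k=0$ is a viscosity gradient projection method without inertia.

We begin with the geometry of $S$. If $Ap=0$, set $n=0$. Otherwise set $n=Ap/\|Ap\|$. Define
$$d(x)=\langle n,x-p\rangle,\qquad H_+=\{x:d(x)\ge0\}.$$

**Proposition 1.** *We have $C\subset H_+$, $f\ge0$ on $H_+$, and $d=0$ on $S$. There is a continuous affine function $h$ on $H$, whose gradient $\zeta$ lies in the closed span of $S-S$, such that*
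$$h(s)>0,\qquad As=\frac{n}{h(s)},\qquad\|\zeta\|\le Lh(s)^2\qquad(s\in S). \tag{6}$$
*Moreover, if $v_k\in C$, $f(v_k)\to0$ and $v_k\rightharpoonup s$, then $s\in S$ and $Av_k\to As$ in norm.*

**Proof.** Optimality of $p$ gives $C\subset H_+$. Pseudo-convexity gives $f\ge0$ on $H_+$, and (1) gives $d\le0$ on $S$.

For $x\in H_+$, put $\beta(x)=\max\{\langle n,Ax\rangle,0\}$. The point $x-L^{-1}(Ax-\beta(x)n)$ lies in $H_+$, so $f$ is nonnegative there. The descent lemma then gives
$$\|Ax-\beta(x)n\|^2\le2Lf(x). \tag{7}$$
If $n=0$, all assertions follow with $h\equiv1$.

Let $n\neq0$. No point of $S$ minimizes $f$ on $H$, so $A\ne0$ on $S$. By (7), $As=n/h(s)$ on $S$, where $h:=1/\beta>0$.

Take $s_0,s_1\in S$ and $\theta\in[0,1]$. Put $s_\theta=(1-\theta)s_0+\theta s_1$ and $\bar h=(1-\theta)h(s_0)+\theta h(s_1)$. As $t\to0$, we have $f(s_i+th(s_i)n)=t+O(t^2)$ for $i=0,1$. Convexity of the sublevel sets gives
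$$t\bar h/h(s_\theta)+O(t^2)=f(s_\theta+t\bar hn)\le t+O(t^2).$$
Since $t$ may have either sign, $\bar h=h(s_\theta)$. Thus $h$ is affine on $S$.

Next, $|h(s)-h(s')|\le Lh(s)h(s')\|s-s'\|$ on $S$. Fix $q\in S$, apply this to $q+\theta(s-q)$ and $q+\theta(s'-q)$, divide by $\theta$, and let $\theta\downarrow0$. We get
$$|h(s)-h(s')|\le Lh(q)^2\|s-s'\|.$$
The span of $S-S$ consists of the multiples of its elements. So the linear part of $h$ has norm at most $Lh(q)^2$ on that span. The Riesz theorem supplies $\zeta$ and the extension of $h$ to $H$.

For the last assertion, $s\in S$ by weak lower semicontinuity. Suppose that $\langle Av_k,n\rangle\to b$ along a subsequence. Passing to the limit in
$$f(v_k+tn)\le f(v_k)+t\langle Av_k,n\rangle+\tfrac L2t^2$$
gives $f(s+tn)\le tb+\frac L2t^2$ for all real $t$. Hence $b=\langle As,n\rangle$, and (7) yields $Av_k\to As$. □

In particular, $\zeta\perp n$, and $\zeta=0$ exactly when $A$ is constant on $S$. On $\{h>0\}$ define
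$$G(x)=g(x)+\lambda\,\frac{d(g(x))}{h(x)^2}\,\zeta .$$
We shall see that the iterates follow the inclusion
$$\xi(t)\in S,\qquad G(\xi(t))-\xi(t)-\dot\xi(t)\in N_S(\xi(t))\quad\text{for a.e. }t. \tag{8}$$

It is convenient to count single projection steps. Put $\tilde z_k=T_k^mx_k$. Each $T_k$ is $3$-Lipschitz, so $\|z_k-\tilde z_k\|=o(\delta_k)$. Therefore
$$x_{k+1}=\tilde z_k+\delta_k(g(\tilde z_k)-\tilde z_k+r_k),\qquad r_k\to0 .$$
List the points $T_kx_k,\dots,T_k^mx_k$ for $k=1,2,\dots$ in one sequence $\{v_k\}\subset C$. After renaming the parameters, this sequence satisfies
$$v_{k+1}=P_C(y_k-\lambda_kAy_k),\qquad y_k=v_k+e_k,\qquad e_k=\delta_k(g(v_k)-v_k+r_k). \tag{9}$$
Here $r_k\to0$, and the new sequence $\{\delta_k\}$ is the old one with zeros inserted. The sequence $\{v_k\}$ is bounded exactly when $\{x_k\}$ is. Below, $o(\delta_k)$ means $\delta_k$ times a null sequence, and $\tau_k=\sum_{j<k}\delta_j$ for the scheme under discussion.

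**Proposition 2.** *The iterates are bounded if*
$$\inf_{x\in C}d(g(x))>-\infty. \tag{10}$$
*This holds if $g(C)\subset H_+$, if $g$ is constant, if $C$ is bounded, or if $Ap=0$.*

**Proof.** We claim that, for $v\in C$ and $y=v+e$,
$$-\langle Ay,v-p\rangle\le\|Ap\|\|e\|+L\|e\|^2+L\max\{-d(y),0\}\,\|v-p\|. \tag{11}$$
Suppose first that $y\in H_+$. If $f(p+e)\le f(y)$, the left side is nonpositive by (1). Otherwise $f(y)\le\|Ap\|\|e\|+\frac L2\|e\|^2$. Since $f(y)\ge0$ and $f(v)\ge0$, we have
$$\langle Ay,y-p\rangle\ge0,\qquad\langle Ay,e\rangle\le f(y)+\tfrac L2\|e\|^2,$$
and (11) follows. For general $y$, apply this case to $P_{H_+}y$, which is no farther from $v$, and use the Lipschitz condition.

Let $R_k=\|v_k-p\|$, and let $M$ denote constants. We have $\|e_k\|\le M\delta_k(1+R_k)$, and (10) gives $d(y_k)\ge-M\delta_k$. By (4) and (11),
$$V_p(v_{k+1})\le V_p(v_k)-(1-\kappa)\delta_kR_k^2+M\delta_k(1+R_k)+M\delta_k^2(1+R_k)^2 .$$
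Also $\frac12R_k^2\le V_p(v_k)\le M(1+R_k^2)$. Hence, for some $c'>0$ and all large $k$,
$$V_p(v_{k+1})\le(1-c'\delta_k)V_p(v_k)+M\delta_k,$$
which proves boundedness. □

**Proposition 3.** *If $\{v_k\}$ is bounded, then $f(v_k)\to0$, $\liminf h(v_k)>0$, and for every $q\in S$,*
$$V_q(v_{k+1})\le V_q(v_k)+\delta_k\langle v_k-q,G(v_k)-v_k\rangle+o(\delta_k). \tag{12}$$

**Proof.** Suppose that $\gamma:=\limsup f(v_k)>0$. Let $D=\{x\in C:f(x)\le\gamma\}$, and let $\bar q$ be the fixed point of $P_D\circ g$. Every weak cluster point of $\{v_k\}$ lies in $D$, so
$$\limsup\,\langle v_k-\bar q,g(\bar q)-\bar q\rangle\le0. \tag{13}$$
Fix $\tau\ge1$. By pseudo-convexity, the segment from $\bar q$ to $p$ contains a point $q$ with $f(q)<\gamma$ and $\|q-\bar q\|\le1/\tau$. Choose $j_i<k_i$, both tending to infinity, with $f(v_{k_i})\to\gamma$ and $\tau_{k_i}-\tau_{j_i}\to\tau$.

The sum of $\|e_k\|^2$ over the window $j_i\le k<k_i$ tends to zero. By (3) and the definition of $\gamma$, it follows that $f(v_k)\to\gamma$ and $v_{k+1}-v_k\to0$ uniformly over these windows. Thus $f(q+e_k)<f(y_k)$ on late windows, and (1) gives $\langle Ay_k,v_k-q\rangle\ge0$ there. Summing (4), we obtain
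$$\sum_{j_i\le k<k_i}\delta_k\langle v_k-q,v_k-g(v_k)\rangle\le M+o(1),$$
with $M$ independent of $\tau$. By (13), after enlarging $M$,
$$\langle v_k-q,v_k-g(v_k)\rangle\ge(1-\kappa)\|v_k-\bar q\|^2-M/\tau-o(1).$$
So each late window contains an index $k$ with $(1-\kappa)\|v_k-\bar q\|^2\le2M/\tau+o(1)$.

Letting $\tau\to\infty$, we find a subsequence along which $v_k\to\bar q$, $f(v_k)\to\gamma$ and $v_{k+1}-v_k\to0$. Then $\bar q=P_C(\bar q-\lambda A\bar q)$, so $\bar q\in S$. This contradicts $f(\bar q)=\gamma$. Hence $f(v_k)\to0$.

Put $h_k=h(v_k)$ and $d_k=d(g(v_k))$. Applying Proposition 1 to weakly convergent subsequences gives
$$\liminf h_k>0,\qquad d(v_k)\to0,\qquad Ay_k-n/h_k\to0 .$$
If $n=0$, then (12) follows from (4) and from (11) with $q$ in place of $p$.

Let $n\ne0$. Then $\langle Ay_k,e_k\rangle=\delta_kd_k/h_k+o(\delta_k)$. Since $f(v_k)\ge0$, it follows that $f(y_k)\ge\delta_k(d_k/h_k-\epsilon_k)$ for some $\epsilon_k\to0$. Set
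$$\rho_k=h(q)\,\delta_k\big(d_k/h_k-\epsilon_k-\sqrt{\delta_k}\big).$$
For large $k$, we have $f(q+\rho_kn)\le\rho_k/h(q)+\frac L2\rho_k^2\le f(y_k)$. By (1),
$$\langle Ay_k,y_k-q\rangle\ge\rho_k\langle Ay_k,n\rangle=\delta_kd_kh(q)/h_k^2+o(\delta_k).$$
Therefore
$$-\langle Ay_k,v_k-q\rangle\le\delta_kd_k\frac{h_k-h(q)}{h_k^2}+o(\delta_k)=\delta_k\frac{d_k}{h_k^2}\langle\zeta,v_k-q\rangle+o(\delta_k).$$
Substitution in (4) gives (12). □

The first theorem holds for every $\kappa<1$.

**Theorem 1.** *Let the sequence $\{x_k\}$ of Algorithm 1 be bounded. Then it is relatively compact in norm, and its set $\Omega$ of cluster points lies in $S$. Every sequence of indices tending to infinity has a subsequence $\{k_i\}$ for which there is a Lipschitz solution $\xi:\mathbb R\to\Omega$ of (8) such that*
$$\tau_{l_i}-\tau_{k_i}\to t\quad\Longrightarrow\quad x_{l_i}\to\xi(t). \tag{14}$$

**Proof.** Since $x_{k+1}-\tilde z_k\to0$ and $\delta_k\to0$, it suffices to treat (9). Let $q\in S$, let $j_i\le k_i$ tend to infinity, and let $\tau_{k_i}-\tau_{j_i}$ be bounded. Proposition 3 gives
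$$\|v_{k_i}-q\|^2\le\|v_{j_i}-q\|^2+2\sum_{j_i\le k<k_i}\delta_k\langle v_k-q,G(v_k)-v_k\rangle+o(1). \tag{15}$$
Let $M$ bound $2|\langle v_k-q,G(v_k)-v_k\rangle|$ for large $k$ and all weak cluster points $q$. These points belong to $S$.

*Step 1: compactness.* Say that a subsequence with weak limit $s$ has *defect* $E$ if $\|v_k-s\|^2\to E$ along it. In that case $\|v_k-q\|^2\to\|s-q\|^2+E$ for every $q$. Let $E^*$ be the supremum of all defects. We show that $E^*=0$.

Fix $\eta\in(0,1)$. Choose $\{v_{k_i}\}$ with defect at least $E^*-\eta^2$, and $j_i<k_i$ with $\tau_{k_i}-\tau_{j_i}\to\eta$. We may assume that $v_{j_i}\rightharpoonup q$, with a defect at most $E^*$. Let $l_i$ maximize $\langle v_l-q,G(v_l)-v_l\rangle$ over $j_i\le l<k_i$. We may assume that $v_{l_i}\rightharpoonup s$, with defect $E$.

Apply (15) from $l_i$ to $k_i$ at the point $s$, and from $j_i$ to $l_i$ at the point $q$:
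$$E^*-\eta^2\le E+M\eta,\qquad\|s-q\|^2+E\le E^*+M\eta .$$
Thus $E\ge E^*-(M+1)\eta$ and $\|s-q\|^2\le(2M+1)\eta$.

The vector $G(v_{l_i})-g(v_{l_i})$ is a bounded multiple of $\zeta$, and $\langle v_{l_i}-s,\zeta\rangle\to0$. As $g$ is a contraction,
$$\limsup\,\langle v_{l_i}-s,G(v_{l_i})-v_{l_i}\rangle\le-(1-\kappa)E .$$
Consequently, with $M'$ independent of $\eta$,
$$\limsup\,\langle v_{l_i}-q,G(v_{l_i})-v_{l_i}\rangle\le-(1-\kappa)E^*+M'\sqrt\eta .$$
Now (15), from $j_i$ to $k_i$ at $q$, yields
$$E^*-\eta^2\le E^*+2\eta\big(-(1-\kappa)E^*+M'\sqrt\eta\big).$$
Divide by $\eta$ and let $\eta\downarrow0$. Then $E^*=0$, so $\{v_k\}$ is relatively compact.

*Step 2: limit curves.* Let $j_i\le l_i$ tend to infinity. Applying (15) at the cluster points of $\{v_{j_i}\}$ gives
$$\limsup\|v_{l_i}-v_{j_i}\|^2\le M\limsup(\tau_{l_i}-\tau_{j_i}).$$
A diagonal extraction over rational times therefore produces a continuous $\xi:\mathbb R\to\Omega$ satisfying (14). The convergence is locally uniform, so (15) becomes
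$$\|\xi(t')-q\|^2\le\|\xi(t)-q\|^2+2\int_t^{t'}\langle\xi(r)-q,G(\xi(r))-\xi(r)\rangle\,dr\qquad(t<t',\ q\in S).$$
Taking $q=\xi(t)$ shows that $\xi$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, divide by $t'-t$ and let $t'\downarrow t$. This gives (8). □

We can now identify the limit. For $u\in H$ and $s\in S$, put
$$\Psi_u(s)=\tfrac12\|s-u\|^2+\lambda\langle As,u-s\rangle=\tfrac12\|s-u\|^2+\lambda\frac{d(u)}{h(s)} .$$
We use the last expression to define $\Psi_u$ on $\{h>0\}$. For $u\in H_+$, this function is strongly convex. Let $Q_\lambda u$ be its minimizer on $S$.

**Theorem 2.** *Let $\{x_k\}$ be generated by Algorithm 1.*

*(a) Suppose that $g(C)\subset H_+$, as is the case if $g(C)\subset C$, and that*
$$\kappa\sqrt{1+\lambda^2L^2}<1. \tag{16}$$
*Then $\{x_k\}$ converges strongly to the unique $\hat x\in S$ with $\hat x=Q_\lambda g(\hat x)$.*

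*(b) Suppose that $A$ is constant on $S$ and that (10) holds. Then, for every $\kappa<1$, $\{x_k\}$ converges strongly to $\hat x=P_Sg(\hat x)$. This applies in particular when $C=H$.*

**Proof.** In both cases Proposition 2 gives boundedness. Under (a), let $s,s'\in S$ and $b=g(s)-g(s')$. Then
$$\langle G(s)-G(s'),s-s'\rangle=\Big\langle b,\ s-s'+\lambda\frac{h(s)-h(s')}{h(s)^2}\,n\Big\rangle+\lambda\,d(g(s'))\big(h(s)^{-2}-h(s')^{-2}\big)\big(h(s)-h(s')\big).$$
The last term is nonpositive. Since $n\perp s-s'$, (6) gives
$$\langle G(s)-G(s'),s-s'\rangle\le\varrho\|s-s'\|^2,\qquad\varrho=\kappa\sqrt{1+\lambda^2L^2}<1 .$$
Under (b), $G=g$, and the same inequality holds with $\varrho=\kappa$.

Normal cones are monotone, so any two solutions of (8) satisfy
$$\tfrac{d}{dt}\|\xi-\xi'\|^2\le-2(1-\varrho)\|\xi-\xi'\|^2 .$$
Hence there is at most one bounded solution on $\mathbb R$. Theorem 1 supplies one. It equals its time shifts, so it is a constant $\hat x$. By (14), $x_k\to\hat x$.

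A point $s\in S$ is a constant solution exactly when $G(s)-s\in N_S(s)$. Since $G(s)-s=-\nabla\Psi_{g(s)}(s)$, this means $s=Q_\lambda g(s)$ in case (a) and $s=P_Sg(s)$ in case (b). □

**Remark 1.** The point $s=Q_\lambda u$ satisfies $s=P_S\big(u+\lambda d(u)h(s)^{-2}\zeta\big)$. By (6),
$$\|Q_\lambda u-P_Su\|\le\lambda L\,d(u)\le\lambda L\operatorname{dist}(u,S). \tag{17}$$
Moreover, $Q_\lambda=P_S$ on $H_+$ if and only if $A$ is constant on $S$. Indeed, if $h(s')>h(s)$ for some $s,s'\in S$, then $u=s+n$ has $P_Su=s$, whereas $s'-s$ is a descent direction for $\Psi_u$ at $s$. Since $\Psi_u(s)=\frac12\|s-u\|^2+\lambda d(u)\|As\|$, the method trades closeness to $u$ against a small gradient.

For $u\notin H_+$, the function $\Psi_u$ need not be convex. Call $s\in S$ *critical* if $-\nabla\Psi_u(s)\in N_S(s)$.

**Theorem 3.** *Let $g\equiv u$, with $u\in H$ arbitrary. Then $\{x_k\}$ is relatively compact, and all its cluster points are critical. It converges strongly in each of the following cases:*

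*(i) $u\in H_+$ or $\zeta=0$;*

*(ii) $S$ is an intersection of finitely many closed half-spaces;*

*(iii) $\zeta\neq0$ and $u$ lies outside an exceptional set. This set depends only on $f$, $C$ and $\lambda$, and it meets each line parallel to $\zeta$ in at most countably many points.*

**Proof.** Theorem 2 settles (i), so assume $\zeta\ne0$ and write $\Psi=\Psi_u$. Proposition 2 and Theorem 1 apply. By (6), $h$ is bounded away from zero on $S$, so $\nabla\Psi$ is Lipschitz there. In (8), the normal vector is orthogonal to $\dot\xi$ wherever the derivative exists. Hence
$$\tfrac d{dt}\Psi(\xi(t))=-\|\dot\xi(t)\|^2\quad\text{a.e.} \tag{18}$$
Define
$$\pi(\sigma)=P_S(u+\sigma\zeta),\qquad\chi(\sigma)=\sigma-\lambda d(u)\,h(\pi(\sigma))^{-2},\qquad Z=\chi^{-1}(0).$$
The critical set is $\pi(Z)$. For critical points $s$ and $s'$, the two optimality inequalities and the Lipschitz continuity of $\nabla\Psi$ give $|\Psi(s)-\Psi(s')|\le M\|s-s'\|^2$. Thus
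$$|\Psi(\pi(\sigma))-\Psi(\pi(\sigma'))|\le M\|\zeta\|^2|\sigma-\sigma'|^2\qquad(\sigma,\sigma'\in Z).$$
Covering bounded parts of $Z$ by short intervals shows that the critical values form a null set.

Suppose that $\Psi(x_k)$ does not converge. Choose a noncritical value $\gamma$ and a number $\gamma'$ with
$$\liminf\Psi(x_k)<\gamma<\gamma'<\limsup\Psi(x_k).$$
There are indices $k_i<l_i$, tending to infinity, with $\Psi(x_{k_i})\le\gamma<\Psi(x_k)$ for $k_i<k\le l_i$ and $\Psi(x_{l_i})\ge\gamma'$. Pass to a subsequence with a limit curve $\xi$.

By (14), $\Psi(\xi(0))=\gamma$ and $\liminf(\tau_{l_i}-\tau_{k_i})>0$. Hence $\Psi(\xi(t))\ge\gamma$ on some interval $[0,\eta]$ with $\eta>0$. By (18), $\xi$ is constant there. So $\xi(0)$ is critical, contrary to the choice of $\gamma$.

It follows that $\Psi$ is constant on $\Omega$. By (18), every limit curve is constant, so every point of $\Omega$ is critical.

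By (14), $x_{k+1}-x_k\to0$, and therefore the compact set $\Omega$ is connected. Its image under $s\mapsto\lambda d(u)h(s)^{-2}$ is an interval $J\subset Z$, and $\Omega=\pi(J)$. Thus $\{x_k\}$ converges unless $Z$ contains a nondegenerate interval.

In case (ii), $\pi$ is piecewise affine. On each piece, $\chi$ is a rational function asymptotic to $\sigma$ at infinity, so it has finitely many zeros.

For (iii), replace $u$ by $u+r\zeta$. This leaves $d(u)$ unchanged and replaces $\chi(\sigma)$ by $\chi(\sigma+r)-r$. Convergence can therefore fail only if $\chi\equiv r$ on a nondegenerate interval. There are at most countably many such $r$. □

## 3. Examples

All examples are based on one function. We take $\alpha_k=0$, while $m$ and the admissible sequence $\{\delta_k\}$ are arbitrary.

**Lemma 2.** *Let $L>1$. For all small $\varepsilon>0$, there is a pseudo-convex $f:\mathbb R^2\to\mathbb R$ with $L$-Lipschitz gradient whose minimizers on $C=\{x_2\ge0\}$ form $S=[-1,1]\times\{0\}$, and such that*
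$$\nabla f(s,0)=\Big(0,\ \frac1{\varepsilon(1-\varepsilon s)}\Big)\qquad(|s|\le1).$$

**Proof.** Choose $\eta>0$ with $1+10\eta<L$, and write $r=\|(y,c)\|$. Take a smooth $\omega:\mathbb R^2\to[0,1]$ that equals $1$ for $r\le2$, vanishes for $r\ge R$, and satisfies $r\|\nabla\omega\|+r^2\|\nabla^2\omega\|\le\eta$. A slowly varying function of $\log r$ will do, with $R$ large. The Hessian of $yc\,\omega$ differs from $\omega\begin{pmatrix}0&1\\1&0\end{pmatrix}$ by at most $2\eta$, and only where $2\le r\le R$.

Take $\psi\in C^2[0,\infty)$ with $0\le\psi''\le1$ such that

- $\psi=0$ exactly on $[0,1]$;
- $\psi''=1$ on $[3/2,R]$;
- $\psi''=0$ on $[R+1,\infty)$.

The Hessian of $\psi(r)$ lies between $0$ and $I$, and it is at least $I/4$ for $2\le r\le R$. Therefore
$$\varphi(y,c)=yc\,\omega(y,c)+8\eta\psi(r)$$
is convex in $y$, has bounded gradient, and satisfies $\|\nabla^2\varphi\|\le1+10\eta$.

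For small $\varepsilon$, define $F(x)$ as the unique solution $c$ of $c=x_2+\varepsilon\varphi(x_1,c)$. The sublevel sets $\{F\le c\}=\{x_2+\varepsilon\varphi(x_1,c)\le c\}$ are convex, and
$$\nabla F=\frac{(\varepsilon\varphi_y,1)}{1-\varepsilon\varphi_c}\ne0 .$$
A quasi-convex function with nonvanishing gradient is pseudo-convex. Furthermore,
$$(1-\varepsilon\varphi_c)\nabla^2F=\varepsilon B^{\mathsf T}(\nabla^2\varphi)B,$$
where $B=I+O(\varepsilon)$, uniformly in $x$, is the Jacobian of $x\mapsto(x_1,F(x))$. Thus $f=F/\varepsilon$ has an $L$-Lipschitz gradient for small $\varepsilon$. The remaining claims follow from $\varphi(y,0)=8\eta\psi(|y|)$ and from $\nabla\varphi(s,0)=(0,s)$ for $|s|\le1$. □

For this function, $d(x)=x_2$ and $\zeta/h(s,0)^2=-\big((1-\varepsilon s)^{-2},0\big)$.

We also use the following *switching argument*. Suppose that, for the constant step $\lambda^{(j)}$, the iterates converge to $s_j$ from every starting point and starting index. Use $\lambda^{(1)}$ until the iterate is within $1$ of $s_1$, then $\lambda^{(2)}$ until it is within $1/2$ of $s_2$, and so on. If $s_j$ alternates between two distinct points, the resulting sequence diverges.

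**Example 1 (the limit depends on the step).** Let $g\equiv u=(0,1)$ and $\lambda<1/L$. Then $P_Su=(0,0)$. By Theorem 2, the limit is $(s_\lambda,0)$, where
$$s_\lambda(1-\varepsilon s_\lambda)^2=-\lambda,\qquad-1<s_\lambda<0 .$$
Thus Theorem 2 of [1] fails for the printed algorithm even for gradients. Since $s_\lambda\to-\lambda$ as $\varepsilon\to0$, and $L$ may be close to $1$, the constant in (17) is optimal. Switching between two steps shows that the assumption $\lambda_k\to\lambda$ cannot simply be omitted.

**Example 2 (the bound (16) cannot be enlarged).** Let $\ell\in(0,2)$ and $(1+\ell^2)^{-1/2}<\kappa<1$. Choose $L>1$ so close to $1$ that $\lambda=\ell/L$ satisfies $(1+\lambda^2)^{-1/2}<\kappa$. For $|s|\le1$, put
$$g_2(s)=1-\frac{\lambda s}{1+\lambda^2},\qquad g_1(s)=s+\frac{\lambda g_2(s)}{(1-\varepsilon s)^2},$$
and let $g(x)=(g_1,g_2)(P_{[-1,1]}x_1)$. As $\varepsilon\to0$, we have $(g_1',g_2')\to(1,-\lambda)/(1+\lambda^2)$ uniformly. So, for small $\varepsilon$, $g$ is a $\kappa$-contraction with values in $C$.

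For the constant step $\lambda+\gamma$, the vector field of (8) along $S$ is
$$-\gamma\,g_2(s)(1-\varepsilon s)^{-2},\qquad\text{where }g_2\ge\tfrac12 .$$
If $\gamma=0$, every point of $S$ is a fixed point of $Q_\lambda\circ g$, so uniqueness fails. If $\gamma>0$, the only solution of (8) on $\mathbb R$ is the constant $(-1,0)$. If $\gamma<0$, it is $(1,0)$. By Theorem 1, these are the limits of the iterates. Switching with small $\gamma_j\to0$ of alternating sign produces a divergent sequence with $\lambda_k\to\lambda$ and $\lambda L=\ell$.

**Example 3 (exceptional values of $u$ occur).** Regard $f$ as a function on $\mathbb R^3$ that does not depend on $x_3$, and fix $\lambda\in(0,2/L)$. Choose $D$ so large that
$$\psi_0(s)=\frac{s^2}2-\frac{\lambda D}{\varepsilon(1-\varepsilon s)}$$
has $\psi_0''<0$ on $[-1,1]$. For large $M$, the function $b=\sqrt{2(M-\psi_0)}$ is positive and convex on $[-1,1]$, because $bb''=-\psi_0''-(\psi_0'/b)^2$. Take
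$$C=\{|x_1|\le1,\ x_2\ge0,\ x_3\ge b(x_1)\},\qquad g\equiv u=(0,-D,0).$$
Then $S=C\cap\{x_2=0\}$.

For the constant step $\lambda+\gamma$, we have $\partial\Psi_u/\partial x_3=x_3>0$ on $S$. So every critical point lies on the arc $(s,0,b(s))$. Along this arc,
$$\Psi_u=M+\frac{D^2}2-\frac{\gamma D}{\varepsilon(1-\varepsilon s)} .$$
Only $s=1$ can be critical when $\gamma>0$, and only $s=-1$ when $\gamma<0$. By Theorem 3, the iterates converge to the corresponding endpoint. Switching again gives a divergent sequence with $\lambda_k\to\lambda$. In particular, the hypothesis $g(C)\subset H_+$ cannot be removed from Theorem 2(a), even when $\kappa=0$.

## 4. Conclusions

For a smooth function that is pseudo-convex on the whole space, bounded runs of the viscosity gradient projection method with convergent steps follow the inclusion (8) on the solution set. This inclusion differs from its convex counterpart by one term, directed along the slope of $1/\|\nabla f\|$. When $g(C)\subset H_+$ and (16) holds, it yields strong convergence, with $Q_\lambda$ in place of $P_S$.

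The divergent runs in Section 3 use nonconstant step sizes. We do not know the largest range of $\kappa$ in which every run with a constant step converges, possibly to a limit that depends on the starting point. The Mann-type algorithm of [1] also remains to be studied.
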